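# Tight bounds on the size of approximations for the parametric shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(1+\varepsilon)$-approximation for the parametric shortest path problem is a set of paths that contains a $(1+\varepsilon)$-approximate path for every nonnegative parameter value. General-purpose approximation schemes return a number of paths that is polynomial in $1/\varepsilon$. Since the optimal value function of a graph with $n$ nodes has only $n^{\mathcal O(\log n)}$ breakpoints, one may hope that $\mathrm{poly}(n)\cdot\varepsilon^{-o(1)}$ paths suffice. We show that they do not. Suppose that the cost coefficients are integers between $0$ and $C$. For small $\varepsilon$ and $C\ge\varepsilon^{-2}$, we construct planar acyclic graphs with $2^{\mathcal O(\sqrt{\log(1/\varepsilon)})}\log C$ nodes in which every $(1+\varepsilon)$-approximation contains $\Omega(\varepsilon^{-1/2}\log C)$ paths. This is tight up to a constant factor. For arbitrary $C$ and $N=\min\{\varepsilon^{-1/2},C^{2/3}\}$, we construct acyclic graphs with $2^{\mathcal O(\sqrt{\log N})}$ nodes that require $N^{1-o(1)}$ paths. The exponents $1/2$ and $2/3$ are best possible, and so is this number of nodes up to the constant in the exponent. As a by-product, we reduce the encoding length of the costs needed for $n^{\Omega(\log n)}$ breakpoints from $\mathcal O(\log^3 n)$ to the optimal $\Theta(\log^2 n)$ bits. The lower bounds carry over to the parametric assignment and minimum cost flow problems.

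**Keywords** Parametric optimization · Approximation scheme · Parametric shortest path problem · Lower bound · Planar graph

## 1 Introduction

In the parametric shortest path problem, each arc $e$ of a directed graph has length $a_e+\lambda b_e$, and a shortest $s$-$t$-path is sought for every $\lambda\ge0$. The length of a shortest path is a concave, piecewise linear function of $\lambda$, which can have super-polynomially many breakpoints. Bazgan et al. (2022) circumvent this difficulty by approximation. Their method applies to a general class of parametric problems and accesses an instance through an algorithm for fixed $\lambda$. For a graph with $n$ nodes and integer coefficients between $0$ and $C$, it returns a $(1+\varepsilon)$-approximation with $\mathcal O(\varepsilon^{-1}\log(nC))$ paths. A post-processing step reduces this number to at most twice the minimum. Extensions to several parameters are given by Helfrich et al. (2022) and Nemesch et al. (2026); see Nemesch et al. (2025) for a survey.

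This leaves the question of how large the minimum can be. Three upper bounds are available. First, the quadratic convergence of polygonal approximations of convex curves (Fruhwirth et al. 1989; Rote 1992) gives $\mathcal O(\varepsilon^{-1/2}\log(nC/\varepsilon))$ paths. Second, the bound of Jarník (1926) on convex lattice polygons gives $\mathcal O((nC)^{2/3})$ paths. These two bounds make no use of the graph. The third one does: by a result of Gusfield (1980), $n^{\mathcal O(\log n)}$ paths suffice even for an exact solution.

The first two bounds are attained, up to logarithmic factors, by suitable lists of solutions. Such lists also underlie the analysis of general algorithms for the closely related convex Pareto sets (Diakonikolas and Yannakakis 2008; Daskalakis et al. 2016). A list can be realized by parallel paths, but the graph is then as large as the list. Such examples do not exclude a scheme for shortest paths that runs in time $\mathrm{poly}(n,\log C)\cdot\varepsilon^{-o(1)}$.

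The known lower bounds for small graphs concern exact solutions. Carstensen (1983) constructs graphs with $n^{\Omega(\log n)}$ breakpoints. Mulmuley and Shah (2001) achieve this with coefficients of $\mathcal O(\log^3 n)$ bits, and Gajjar and Radhakrishnan (2019) obtain the same parameters for planar graphs. These parameters yield only $2^{\Omega(\log^{2/3}(1/\varepsilon))}$ paths in an approximation, which is less than any fixed power of $1/\varepsilon$. To the best of our knowledge, it has not been asked whether the polynomial dependence on $1/\varepsilon$ is a property of the shortest path problem or only of the general method.

**Our contribution** We show that the two general upper bounds are essentially attained by graphs that are almost as small as Gusfield's bound permits.

In Sect. 3, we construct a planar acyclic graph with $2^{\mathcal O(\sqrt{\log N})}$ nodes whose optimal paths correspond to $N+1$ equally spaced points of a parabola. For $\varepsilon\le1/49$ and $C\ge\varepsilon^{-2}$, this yields planar instances with $2^{\mathcal O(\sqrt{\log(1/\varepsilon)})}\log C$ nodes that require $\Omega(\varepsilon^{-1/2}\log C)$ paths. The bound is tight up to a constant factor. In particular, for no $\delta>0$ can an algorithm that lists its paths run in time $\mathrm{poly}(n,\log C)\cdot\varepsilon^{-1/2+\delta}$. No complexity assumption is involved. The same graphs have $n^{\Omega(\log n)}$ breakpoints with coefficients of $\mathcal O(\log^2n)$ bits, which is optimal.

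Equally spaced points give only about $C^{1/2}$ breakpoints. In Sect. 4, we use a second construction, based on Farey fractions, to reach Jarník's exponent. For $N=\min\{\varepsilon^{-1/2},C^{2/3}\}$, it gives acyclic (not necessarily planar) graphs with $2^{\mathcal O(\sqrt{\log N})}$ nodes that require $N^{1-o(1)}$ paths. Sect. 5 transfers the bounds to other parametric problems.

Both constructions follow Carstensen's idea of a recursion that uses a constant number of copies per level and records a new digit in the row of a layered graph. The use of convex costs to obtain planarity is taken from Gajjar and Radhakrishnan (2019). The way in which we add a value to a register that is already in use, take a difference, and restore the register is borrowed from Ben-Or and Cleve (1992) and from catalytic computation (Buhrman et al. 2014). The new point is that a path which deviates from the intended computation pays enough to cover the error that it causes. The precision lost per level is therefore almost the least possible.

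## 2 Preliminaries

An instance consists of a directed graph, two distinct nodes $s,t$, and *costs* $a_e,b_e\in\mathbb N_0$ for each arc $e$. For an $s$-$t$-path $P$, let $a(P)$ and $b(P)$ be the sums of these costs along $P$, and let
$$f_P(\lambda):=a(P)+\lambda\, b(P),\qquad f(\lambda):=\min_P f_P(\lambda)\qquad(\lambda\ge0).$$
Logarithms are to base two, and $0<\varepsilon<1$ throughout.

**Definition 1** A path $P$ is *$(1+\varepsilon)$-approximate for $\lambda$* if $f_P(\lambda)\le(1+\varepsilon)f(\lambda)$. A *$(1+\varepsilon)$-approximation* is a set of $s$-$t$-paths containing such a path for every $\lambda\ge0$. We write $\kappa_\varepsilon$ for the minimum cardinality of a $(1+\varepsilon)$-approximation of the instance at hand.

The following bounds are essentially known. We include a short proof of the first one in the form needed here.

**Proposition 1** *Every instance with $n$ nodes and costs at most $C\ge1$ satisfies*

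(i) $\kappa_\varepsilon=\mathcal O(\varepsilon^{-1/2}\log(nC/\varepsilon))$,

(ii) $\kappa_\varepsilon=\mathcal O((nC)^{2/3})$,

(iii) $\kappa_\varepsilon\le n^{\mathcal O(\log n)}$.

*The last two bounds also hold for the number of breakpoints of $f$.*

*Proof* (i) Let $U:=nC$. By Proposition 1 of Bazgan et al. (2022), a shortest path for $\varepsilon/U$ is $(1+\varepsilon)$-approximate on $[0,\varepsilon/U]$, and a shortest path for $U/\varepsilon$ is $(1+\varepsilon)$-approximate on $[U/\varepsilon,\infty)$. Let $\delta:=\sqrt\varepsilon$. Cover the remaining range by $\mathcal O(\delta^{-1}\log(U/\varepsilon))$ intervals $[\lambda_i,\lambda_{i+1})$ with $\lambda_{i+1}=(1+\delta)\lambda_i$.

Let $b_i$ be the slope of a shortest path for $\lambda_i$. These slopes are nonincreasing integers. Put $\Delta_i:=1-b_{i+1}/b_i$, or $\Delta_i:=0$ if $b_i=0$. Then $\sum_i\Delta_i\le1+\ln U$. Divide the $i$-th interval into $m_i:=\lfloor\Delta_i/\delta\rfloor+1$ equal parts. For each part, choose a shortest path for its left endpoint with slope at most $b_i$. All shortest paths within the interval have slope at least $b_{i+1}$. Hence, on its part, the chosen path exceeds $f(\lambda)$ by at most
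$$\frac{\delta\lambda_i}{m_i}(b_i-b_{i+1})\le\delta^2\lambda_ib_i\le\varepsilon f(\lambda).$$
Summing the numbers $m_i$ proves (i).

(ii) The linear pieces of $f$ correspond to vertices of a convex lattice polygon in $[0,U]^2$. Such a polygon has $\mathcal O(U^{2/3})$ vertices (Jarník 1926).

(iii) For acyclic graphs, $f$ has at most $n^{\log n+\mathcal O(1)}$ pieces (Gusfield 1980; see Gajjar and Radhakrishnan 2019). Since lengths are nonnegative, a general graph can be unrolled into an acyclic one with $\mathcal O(n^2)$ nodes without changing $f$. □

Our constructions are described in terms of *networks*. A network is an acyclic graph with designated *entries*, which have no incoming arcs, and *exits*, which have no outgoing arcs. A *traversal* is a path from an entry to an exit. A function on traversals is *additive* if it is obtained by summing weights of arbitrary sign over the nodes and arcs of the traversal.

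Constants, functions of the entry or of the exit, and linear combinations of additive functions are additive. If networks are joined in series, an additive function of any one of them is an additive function of the whole. If networks with a single entry $s$ and a single exit $t\ne s$ are joined in parallel, additive functions of the individual networks combine into one additive function. The following standard lemma removes negative weights.

**Lemma 1** *Let $c$ be an additive function on the $s$-$t$-paths of an acyclic graph with values in $\mathbb N_0$. After deleting all arcs that lie on no $s$-$t$-path, there are arc costs in $\mathbb N_0$ whose sum along every $s$-$t$-path $P$ equals $c(P)$.*

*Proof* Move the node weights onto incident arcs. Let $d(v)$ be the minimum weight of an $s$-$v$-path for $v\ne t$, and let $d(t):=0$. Give the arc $(u,v)$ the cost $c(u,v)+d(u)-d(v)$. This preserves the values of $s$-$t$-paths. If $v=t$, the new cost is the value of an $s$-$t$-path. Otherwise, it is nonnegative and is the difference of the values of two $s$-$t$-paths that coincide after $v$. In both cases, it belongs to $\mathbb N_0$. □

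## 3 A planar construction

We first describe the idea. We want a small network with two additive functions $z$ and $g$ such that $g\ge z^2$ on all traversals, with equality for many integer values of $z$. The value of $z$ is built digit by digit in some base $B$. Appending a digit $u$ to a number $y$ requires the square
$$(By+u)^2=B^2y^2+2Buy+u^2 .$$
The difficulty is the product $uy$. Using one copy of the previous network for each value of $u$ would make the graph as large as the number of points.

Instead, we maintain a third additive function $h$, which is meant to equal $z$ times the number $r$ of the row in which the traversal starts. A traversal passes through the previous network in row $r$, climbs $u$ rows, and passes through it again. The two values of $h$ then differ by $uy$. It finally descends $u$ rows and passes through a third copy, whose purpose is to charge it for a wrong descent. Nothing forces a traversal to behave in this way, so we must show that all other traversals also satisfy $g\ge z^2$.

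Fix an integer $R\ge2$ and let $B:=64R$. Define $Y_0:=\{0\}$ and
$$Y_k:=\{By+u: y\in Y_{k-1},\ u\in\{0,\dots,R-1\}\}.$$
We construct networks $G_k$ with $R$ entries and $R$ exits, both numbered $0,\dots,R-1$ from bottom to top. They carry additive functions $z,g,h$ with values in $\frac12\mathbb Z$. For a traversal starting at entry $r$, we write
$$V:=g-z^2,\qquad E:=h-rz .$$
The network $G_0$ consists of $R$ isolated nodes, each both an entry and an exit, with $z=g=h=0$.

The *ascent* is the network with nodes $(i,j)$ for $0\le i<R$ and $0\le j<2R$. From $(i-1,j)$, there is an arc of weight $0$ to $(i,j)$ and, if $j+1<2R$, an arc of weight $2i-1$ to $(i,j+1)$. Its entries are the nodes $(0,j)$ with $j<R$, and its exits are all nodes $(R-1,j)$. A traversal that climbs $u$ rows has weight between $1+3+\dots+(2u-1)=u^2$ and $(R-1)^2$. From each entry, every $u\in\{0,\dots,R-1\}$ can be realized with weight exactly $u^2$. The *descent* is the mirror image of the ascent, with all arcs reversed.

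The *stack* consists of two copies of $G_{k-1}$, one above the other. In the upper copy, entries and exits are renumbered $R,\dots,2R-1$, and $h$ is replaced by $h+Rz$. This leaves $V$ and $E$ unchanged. Now $G_k$ is obtained by joining
$$G_{k-1},\quad\text{ascent},\quad\text{stack},\quad\text{descent},\quad G_{k-1}$$
in series, identifying exits and entries with equal numbers.

A traversal of $G_k$ contains three traversals of copies of $G_{k-1}$. We give their values the indices $1,2,3$, and we denote their entry numbers by $r_i$ and their exit numbers by $r_i'$. The traversal climbs $u=r_2-r_1'$ rows with weight $u^2+\omega$ and descends $v=r_2'-r_3$ rows with weight $v^2+\omega'$, where $\omega,\omega'\in\mathbb N_0$. With $\sigma:=r_2-(r_1+r_3)/2$, define
$$
\begin{aligned}
z&:=\tfrac B4(z_1+2z_2+z_3)+\sigma,\\
g&:=\tfrac{B^2}4(g_1+2g_2+g_3)+B(2h_2-h_1-h_3)+\tfrac12(u^2+\omega+v^2+\omega'),\\
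h&:=Bh_1+\tfrac12\big(r_2^2-(r_1')^2-(u^2+\omega)\big)=Bh_1+r_1'u-\tfrac\omega2 .
\end{aligned}
$$
These functions are additive and take values in $\frac12\mathbb Z$. In particular, $V\in\frac14\mathbb Z$.

By induction, $G_k$ has a planar drawing in a rectangle with the entries on the left side and the exits on the right side, in the order of their numbers. Its number of nodes satisfies $n_k\le4n_{k-1}+4R^2$, so $n_k\le3\cdot4^kR^2$.

The next lemma is the core of the construction.

**Lemma 2** *The following statements hold for every $k\ge0$.*

(i) *Every traversal of $G_k$ satisfies $|E|\le2RV$. In particular, $V=0$ or $V\ge1/4$.*

(ii) *If $V=0$, then $z\in Y_k$, and the exit number equals the entry number.*

(iii) *For every entry and every $y\in Y_k$, some traversal from this entry has $z=y$ and $V=0$.*

*Proof* The case $k=0$ is trivial. For $k\ge1$, consider a traversal of $G_k$ and put
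$$\bar z:=\tfrac14(z_1+2z_2+z_3),\qquad d_i:=z_i-\bar z,$$
$$W:=\tfrac14(d_1^2+2d_2^2+d_3^2)+\tfrac14(V_1+2V_2+V_3),$$
$$\Gamma:=2r_2d_2-r_1d_1-r_3d_3+2E_2-E_1-E_3 .$$
Then $\frac14(g_1+2g_2+g_3)=\bar z^2+W$ and $2h_2-h_1-h_3=2\sigma\bar z+\Gamma$. Since $z=B\bar z+\sigma$, we obtain
$$V=B^2W+B\Gamma+\tfrac12(u^2+\omega+v^2+\omega')-\sigma^2,\tag{1}$$
$$E=B(E_1+r_1d_1)+r_1'u-\tfrac\omega2-r_1\sigma .\tag{2}$$
By induction, all $V_i$ are nonnegative, so $W\ge0$.

First, suppose that $W=0$. Then all $d_i$ and $V_i$ vanish. By induction, $E_i=0$ and $r_i'=r_i$ for all $i$, and $\bar z\in Y_{k-1}$. Thus $\Gamma=0$ and $\sigma=(u+v)/2$, and (1) and (2) become
$$V=\tfrac14(u-v)^2+\tfrac12(\omega+\omega'),\qquad E=\tfrac12r_1(u-v)-\tfrac\omega2 .\tag{3}$$
As $u-v$ is an integer, we have $|u-v|\le(u-v)^2$, which gives $|E|\le2RV$. If $V=0$, then $u=v$. Hence $z=B\bar z+u\in Y_k$ and $r_3'=r_3=r_1$.

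Now suppose that $W>0$. If some $V_i$ is positive, it is at least $1/4$. Otherwise, the $z_i$ are integers that are not all equal, and
$$W=\tfrac18(z_1-z_2)^2+\tfrac18(z_2-z_3)^2+\tfrac1{16}(z_1-z_3)^2 .$$
In both cases, $W\ge1/16$ and hence $\sqrt W\le4W$. By the Cauchy–Schwarz inequality,
$$|d_1|+2|d_2|+|d_3|\le4\sqrt W\le16W,\qquad |d_1|\le2\sqrt W\le8W .$$
Moreover, $|E_1|+2|E_2|+|E_3|\le8RW$ by induction. Since all $r_i$ are less than $2R$, it follows that $|\Gamma|\le40RW$ and $\sigma^2\le4R^2\le64R^2W$. By (1),
$$V\ge(4096-2560-64)R^2W=1472R^2W>0 .$$
Both $r_1'u$ and $\omega/2$ lie in $[0,R^2]$, and $|r_1\sigma|\le2R^2$. By (2),
$$|E|\le64R\cdot16RW+3R^2\le1072R^2W\le V .$$
This proves (i) and (ii).

For (iii), let $y=By'+u$ with $y'\in Y_{k-1}$. In each of the three copies, use a traversal with value $y'$ and $V_i=0$. Climb and descend $u$ rows with weight $u^2$. Then $z=y$, and $V=0$ by (3). □

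The set $Y_k$ has gaps, since only one in $64$ digits is used. A parallel composition fills them.

**Theorem 1** *For every integer $N\ge2$, there is a planar acyclic instance with $2^{\mathcal O(\sqrt{\log N})}$ nodes, with $s$ and $t$ on the outer face, and with costs at most $2N^2$ that has the following properties.*

(i) *Every $s$-$t$-path $P$ satisfies*
$$a(P)=2(z^2+V),\qquad b(P)=2\big((N-z)^2+V\big)$$
*for some $z$ and $V$, where either $V\ge1/4$, or $V=0$ and $z\in\mathbb Z$.*

(ii) *Every $z\in\{0,\dots,N\}$ occurs with $V=0$.*

(iii) *The function $f$ has exactly $N$ breakpoints, and $\kappa_\varepsilon=N+1$ for all $\varepsilon<1/N^2$.*

*Proof* Let $k$ be the smallest positive integer with $k(k+6)\ge\log(N+1)$, and let $R:=2^k$. Then $B^k\ge N+1$. Consider the $64^k$ numbers $m=\sum_{i=0}^{k-1}j_iRB^i$ with $j_i\in\{0,\dots,63\}$. For each of them, take a copy of $G_k$ and replace $z$ by $z+m$ and $g$ by $g+2mz+m^2$. This leaves $V$ unchanged.

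Join all copies in parallel, using entry $0$ as $s$ and exit $0$ as $t$. The resulting graph is planar, has $s$ and $t$ on the outer face, and has at most $3\cdot2^{10k}$ nodes. Every integer in $[0,B^k)$ belongs to one of the sets $m+Y_k$. By Lemma 2, it is therefore the value of $z$ on an $s$-$t$-path with $V=0$.

The functions $a:=2g$ and $b:=2(g-2Nz+N^2)$ are additive and integral. By Lemma 2, they have the form in (i), so they are nonnegative. Apply Lemma 1 to both, and delete every arc with a cost above $2N^2$. The paths required in (ii) are not affected.

For (iii), let $\theta:=N\lambda/(1+\lambda)$, which ranges over $[0,N)$. Expanding the squares gives
$$\frac{f_P(\lambda)}{2(1+\lambda)}=\theta(N-\theta)+(z-\theta)^2+V .\tag{4}$$
The integer $z$ nearest to $\theta$ satisfies $(z-\theta)^2\le1/4$. Thus, the $N+1$ paths from (ii) form an exact solution, and the breakpoints are at $\theta=\frac12,\frac32,\dots,N-\frac12$.

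If $\theta$ is an integer, every path with $(z,V)\ne(\theta,0)$ satisfies
$$(z-\theta)^2+V\ge\tfrac14>\varepsilon N^2/4\ge\varepsilon\,\theta(N-\theta),$$
so it is not $(1+\varepsilon)$-approximate. Finally, $f$ is bounded, so every approximation contains a path with $b(P)=0$, that is, with $(z,V)=(N,0)$. □

Choosing $N=\lceil\varepsilon^{-1/2}\rceil-1$ for $\varepsilon<1/4$ gives $\kappa_\varepsilon\ge\varepsilon^{-1/2}$ with costs at most $2/\varepsilon$. With larger costs, the logarithmic factor in Proposition 1(i) is necessary as well.

**Theorem 2** *Let $\varepsilon\le1/49$ and $C\ge\varepsilon^{-2}$. There is a planar acyclic instance with $2^{\mathcal O(\sqrt{\log(1/\varepsilon)})}\log C$ nodes and costs at most $C$ for which*
$$\kappa_\varepsilon\ge\frac{\log C}{112\sqrt\varepsilon}.$$
*Every instance of this size with costs at most $C$ satisfies $\kappa_\varepsilon=\mathcal O(\varepsilon^{-1/2}\log C)$.*

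*Proof* The upper bound follows from Proposition 1(i), since $n/\varepsilon\le C^{\mathcal O(1)}$.

For the lower bound, let $N:=3\lfloor1/(7\sqrt\varepsilon)\rfloor$, so that $N\ge3$ and $\varepsilon N^2<1/5$. Take the instance of Theorem 1 and prepend an arc whose two costs are $2N^2$. Now $a(P),b(P)\ge2N^2$ for all paths, and the right-hand side of (4) increases by $N^2$.

For each integer $y\in[N/3,2N/3]$, let $\lambda_y:=y/(N-y)\in[\frac12,2]$. By (4), we have $f(\lambda_y)\le\frac{15}2N^2$. Since $\varepsilon(N^2+y(N-y))<1/4$, only paths with $(z,V)=(y,0)$ are $(1+\varepsilon)$-approximate for $\lambda_y$. There are $N/3+1\ge1/(7\sqrt\varepsilon)$ such integers $y$.

Let $L:=\lfloor\log_{16}(C\varepsilon)\rfloor$. As $C\varepsilon\ge\sqrt C\ge49$, we have $L\ge\frac1{16}\log C$. Join $L$ copies of the above instance in parallel. In copy $j\in\{0,\dots,L-1\}$, multiply the $a$-costs by $16^j$ and the $b$-costs by $16^{L-1-j}$. All costs remain at most $C$.

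For $\lambda=16^{2i-L+1}\lambda_y$, a path $P$ in copy $j$ has length
$$16^i\big(16^{j-i}a(P)+16^{i-j}\lambda_y\,b(P)\big),$$
where $a(P)$ and $b(P)$ are the unscaled values. For $j\ne i$, this is at least $16^i\cdot16N^2$, which is more than twice the optimum in copy $i$. Hence, every $(1+\varepsilon)$-approximation contains a path of copy $i$ with $(z,V)=(y,0)$ for each pair $(i,y)$. □

We also obtain the optimal encoding length in the classical lower bound on the number of breakpoints.

**Corollary 1** *For all large $n$, there is a planar acyclic instance with at most $n$ nodes, costs of $\mathcal O(\log^2n)$ bits, and $n^{\Omega(\log n)}$ breakpoints. Every instance with $n$ nodes and $n^{\Omega(\log n)}$ breakpoints has a cost of $\Omega(\log^2n)$ bits.*

*Proof* Apply Theorem 1 with $N=\lfloor2^{\gamma\log^2n}\rfloor$ for a sufficiently small constant $\gamma>0$. The second claim follows from Proposition 1(ii). □

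## 4 Small costs

In this section, we match Proposition 1(i) and (ii) simultaneously. A lattice polygon of diameter $C$ with about $C^{2/3}$ vertices must use a large share of all short primitive vectors as edge directions. We obtain such a polygon recursively. Each vertex is replaced by a small polygon with about $R^2$ vertices, drawn in a lattice basis that is almost tangent at this vertex. The scale grows by about $R^3$ per level.

The basis at depth $j$ is a product of $j$ matrices, which the network cannot store. As in Sect. 3, we let an additive function multiply it with the content of a register. We begin with the polygon used on a single level.

Fix a large integer $k$, and let
$$R:=2^k,\qquad B:=9R^3,\qquad\Lambda:=kB,\qquad T:=30\Lambda .$$
There are $(9/\pi^2+o(1))R^2$ reduced fractions $p/q\in(0,1)$ with $R<q\le2R$ (Hardy and Wright 2008, Theorem 330). Any two of them differ by at least $1/(4R^2)$. Keeping every sixteenth one gives a set $D$ of *digits* with $|D|\ge R^2/20$ and pairwise distances at least $4/R^2$.

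For $\tau=p/q\in D$, choose integers $p',q'$ with $qp'-pq'=1$ and $1\le q'\le q$. Then $0<p'\le q'$. Define
$$A_\tau:=\begin{pmatrix}q&p\\q'&p'\end{pmatrix},\qquad M_\tau:=A_\tau^{-1}=\begin{pmatrix}p'&-p\\-q'&q\end{pmatrix},\qquad o_\tau:=M_\tau\left\lfloor 4R^3A_\tau\begin{pmatrix}\tau^2\\-2\tau\end{pmatrix}\right\rfloor,$$
where the floor is taken componentwise. Thus, $o_\tau\in\mathbb Z^2$ is a point of a parabola, rounded in the basis $M_\tau$:
$$o_\tau=4R^3(\tau^2,-2\tau)^\top-M_\tau\xi_\tau\quad\text{with }\xi_\tau\in[0,1)^2 .\tag{5}$$
In particular, $\|o_\tau\|_\infty\le8R^3+4R\le B$.

The next lemma states that a wrong digit increases the objective value by at least half of the error that it causes in the basis.

**Lemma 3** *Let $\tau,\tau^*\in D$ be distinct, let $|\theta-\tau^*|\le1/R^2$, and put $\Delta:=(1,\theta)(o_\tau-o_{\tau^*})$. Then*
$$\Delta\ge1/R\qquad\text{and}\qquad\|(1,\theta)(M_\tau-M_{\tau^*})\|_1\le2\Delta .$$

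*Proof* Let $d:=|\theta-\tau|$ and $d^*:=|\theta-\tau^*|$. Then $d\ge3/R^2$ and $d^*\le d/3$. We have $(1,\theta)M_\tau=(p'-\theta q',\,\theta q-p)$ and $p'-\tau q'=1/q$. Therefore, $\|(1,\theta)M_\tau\|_1\le4Rd+1/R$. The same estimate holds for $\tau^*$ with $d^*$ in place of $d$, so
$$\|(1,\theta)M_\tau\|_1+\|(1,\theta)M_{\tau^*}\|_1\le4Rd+4Rd^*+2/R\le6Rd .$$
By (5),
$$\Delta\ge4R^3\big(d^2-(d^*)^2\big)-6Rd\ge\tfrac{32}9R^3d^2-6Rd\ge3Rd .$$
Both claims follow. □

We now define networks $H_0,\dots,H_k$. Their entries and exits are indexed by *states* $x=(x_1,x_2,x_3,x_4)$, where each *register* $x_i\in\mathbb Z^2$ satisfies $\|x_i\|_\infty\le\Lambda$. They carry additive functions $c$ and $h$ with values in $\mathbb Z^2$. The network $H_0$ has one isolated node for each state, with $c=0$ and $h=x_1$. We write $H_j^{(i)}$ for a copy of $H_j$ in which the roles of registers $1$ and $i$ are exchanged.

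For a digit $\tau$ and a state $x$, write
$$M_\tau x_1=m+Bm'\quad\text{with }m\in\{0,\dots,B-1\}^2,\ m'\in\mathbb Z^2 .$$
Since $\|M_\tau x_1\|_\infty\le4R\Lambda$, we have $\|m'\|_\infty\le4Rk\le B$. The layer $\mathrm{ADD}$ contains an arc labeled $\tau$ from $x$ to
$$(x_1,\ x_2+m,\ x_3+m',\ x_4+o_\tau)$$
whenever this is a state. The layer $\mathrm{SUB}$ is defined in the same way with minus signs. The network $H_j$ is the series composition
$$H_{j-1}^{(2)},\ H_{j-1}^{(3)},\ H_{j-1}^{(4)},\ \mathrm{ADD},\ H_{j-1}^{(2)},\ H_{j-1}^{(3)},\ H_{j-1}^{(4)},\ \mathrm{SUB},\ H_{j-1}^{(4)} .$$
Numbering the seven copies from left to right, we set
$$c:=T(c_1+\dots+c_7)+2h_6-h_3-h_7,\qquad h:=(h_4-h_1)+B(h_5-h_2).$$
Then $H_k$ has at most $7^k(2\Lambda+1)^8=2^{\mathcal O(k)}$ nodes. By induction, every traversal of $H_j$ satisfies
$$\|h\|_\infty\le\Lambda(4B)^j,\qquad\|c\|_\infty\le(8T)^j .\tag{6}$$

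Fix a *word* $(\tau_1,\dots,\tau_k)\in D^k$. We call a traversal of $H_j$ *proper* for this word if $j=0$, or if its seven parts are proper and its arcs in $\mathrm{ADD}$ and $\mathrm{SUB}$ are both labeled $\tau_j$. Let $F_0$ be the identity matrix, let $c_0^*:=0$, and put
$$F_j:=F_{j-1}M_{\tau_j},\qquad c_j^*:=7Tc_{j-1}^*+2F_{j-1}o_{\tau_j}.$$

We next choose the objective for which proper traversals will be optimal. Define row vectors by $\ell_k:=(1,0)$ and $\ell_{j-1}:=\ell_jA_{\tau_j}$, and write $\ell_j=\alpha_j(1,\theta_j)$. If $\tau_j=p/q$, then
$$\alpha_{j-1}=\alpha_j(q+\theta_jq'),\qquad\theta_{j-1}=\frac{p+\theta_jp'}{q+\theta_jq'}=\tau_j+\frac{\theta_j}{q(q+\theta_jq')} .$$
By downward induction, $\theta_j\in[0,1]$ for all $j$, and
$$R\alpha_j\le\alpha_{j-1}\le4R\alpha_j,\qquad|\theta_{j-1}-\tau_j|\le1/R^2 .\tag{7}$$
With $\ell:=\ell_0$, we have $\ell F_j=\ell_j$.

**Lemma 4** *Consider a traversal of $H_j$ that starts in state $x$, and put*
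$$\rho:=\ell(c-c_j^*),\qquad\eta:=\ell(h-F_jx_1).$$

(i) *If the traversal is proper, then it ends in $x$, and $c=c_j^*$ and $h=F_jx_1$.*

(ii) *If it is not proper, then $\rho\ge\alpha_j$ and $|\eta|\le2\Lambda\rho$.*

*Moreover, a proper traversal starts in every state with $\|x_i\|_\infty\le\Lambda-jB$ for all $i$.*

*Proof* The case $j=0$ is trivial. For $j\ge1$, let $\tau$ and $\tau'$ be the labels used in $\mathrm{ADD}$ and $\mathrm{SUB}$.

First, suppose that all seven parts are proper. By induction, each part restores its state, and its value of $h$ is $F_{j-1}$ times the corresponding register. Hence,
$$h_4-h_1=F_{j-1}m,\quad h_5-h_2=F_{j-1}m',\quad h_6-h_3=F_{j-1}o_\tau,\quad h_6-h_7=F_{j-1}o_{\tau'},$$
and therefore
$$c=7Tc_{j-1}^*+F_{j-1}(o_\tau+o_{\tau'}),\qquad h=F_{j-1}M_\tau x_1 .$$
If $\tau=\tau'=\tau_j$, then $\mathrm{SUB}$ undoes $\mathrm{ADD}$, and (i) follows.

Otherwise, put $\Delta_\tau:=(1,\theta_{j-1})(o_\tau-o_{\tau_j})$ and define $\Delta_{\tau'}$ likewise. By Lemma 3 and (7), both are nonnegative, and at least one is at least $1/R$. Thus,
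$$\rho=\alpha_{j-1}(\Delta_\tau+\Delta_{\tau'})\ge\alpha_{j-1}/R\ge\alpha_j,$$
$$|\eta|=\alpha_{j-1}\big|(1,\theta_{j-1})(M_\tau-M_{\tau_j})x_1\big|\le2\Lambda\alpha_{j-1}\Delta_\tau\le2\Lambda\rho .$$

Now suppose that some part is not proper. By induction, the values $\rho_i$ of the parts are nonnegative, and $W:=\rho_1+\dots+\rho_7\ge\alpha_{j-1}$. Whatever the state in which part $i$ starts, we have
$$|\ell h_i|\le2\alpha_{j-1}\Lambda+2\Lambda\rho_i\le4\Lambda W .$$
Also, $|\ell_{j-1}o_{\tau_j}|\le2\alpha_{j-1}B\le2\Lambda W$. Consequently,
$$\rho=TW+\ell(2h_6-h_3-h_7)-2\ell_{j-1}o_{\tau_j}\ge(30-16-4)\Lambda W=10\Lambda W\ge\alpha_j,$$
$$|\eta|\le(2+2B)\cdot4\Lambda W+2\alpha_j\Lambda\le(8B+10)\Lambda W\le20\Lambda^2W\le2\Lambda\rho .$$
This proves (ii).

The last claim follows by induction from (i), since $\mathrm{ADD}$ changes each coordinate by at most $B$. □

We can now prove the main result of this section.

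**Theorem 3** *Let $N:=\min\{\varepsilon^{-1/2},C^{2/3}\}$ be sufficiently large. There is an acyclic instance with $2^{\mathcal O(\sqrt{\log N})}$ nodes and costs at most $C$ for which*
$$\kappa_\varepsilon\ge N\cdot2^{-\mathcal O(\sqrt{\log N}\,\log\log N)}=N^{1-o(1)} .$$

*Proof* Let $k$ be the largest integer with $(200k)^k4^{k^2}\le N$. Then $k\le\sqrt{\log N}$ and $N\le4^{k^2}2^{\mathcal O(k\log k)}$. Put
$$U:=(8T)^k=(2160k)^k8^{k^2}.$$
The choice of $k$ gives
$$2U\le N^{3/2}\le C,\qquad4U(4R)^k=4(8640k)^k16^{k^2}<N^2\le1/\varepsilon .\tag{8}$$

Let $s$ and $t$ be the entry and the exit of $H_k$ in which all registers are zero, and define $(a,b)^\top:=c+(U,U)^\top$. By (6), both functions take values in $\{0,\dots,2U\}$. Lemma 1 realizes them by arc costs, which are then at most $2U\le C$.

Fix a word. Since $\Lambda=kB$, Lemma 4 provides a proper $s$-$t$-path. It is unique because its labels are prescribed. Let $\lambda:=\theta_0\in[0,1]$. By Lemma 4(ii) and (7), every other $s$-$t$-path is longer at $\lambda$ by at least $\alpha_k/\alpha_0\ge(4R)^{-k}$. On the other hand, $f(\lambda)\le4U$. By (8), the proper path is therefore the only $(1+\varepsilon)$-approximate path for $\lambda$.

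Different words have different proper paths. Hence,
$$\kappa_\varepsilon\ge|D|^k\ge4^{k^2}/20^k\ge N\cdot2^{-\mathcal O(k\log k)} .\qquad\square$$

Combining this with Proposition 1 determines the worst case.

**Corollary 2** *Let $N=\min\{\varepsilon^{-1/2},C^{2/3}\}$ tend to infinity, and assume that $\log C\le N^{o(1)}$. There are constants $\gamma_1,\gamma_2>0$ such that the maximum of $\kappa_\varepsilon$ over all instances with at most $n$ nodes and costs at most $C$ is*

(i) *$N^{1\pm o(1)}$ if $2^{\gamma_1\sqrt{\log N}}\le n\le N^{o(1)}$,*

(ii) *at most $\sqrt N$ if $n\le2^{\gamma_2\sqrt{\log N}}$.*

*Proof* The lower bound in (i) is Theorem 3. The upper bound follows from Proposition 1(i) if $N=\varepsilon^{-1/2}$, and from Proposition 1(ii) if $N=C^{2/3}$. Statement (ii) follows from Proposition 1(iii). □

**Remark 1** Taking $\varepsilon=C^{-4/3}$ in Theorem 3 gives graphs with $C^{o(1)}$ nodes and $C^{2/3-o(1)}$ breakpoints. Thus, for no $\delta>0$ is the number of breakpoints bounded by $\mathrm{poly}(n)\cdot C^{2/3-\delta}$.

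**Remark 2** We have not optimized the constants in the exponents of the graph sizes. All our lower bounds concern the number of paths, so they restrict the running time only of algorithms that list these paths.

## 5 Applications

We now transfer the lower bounds to two further problems treated by Bazgan et al. (2022) and to the setting with several parameters.

**Parametric assignment problem** We use the standard reduction from shortest paths (see Lawler 2001). Given an acyclic instance, create a left copy of every node except $t$ and a right copy of every node except $s$. For each arc $(u,v)$, join the left copy of $u$ to the right copy of $v$ by an edge with the same costs. For each $v\notin\{s,t\}$, join its two copies by an edge of cost zero.

The arcs selected by a perfect matching form an $s$-$t$-path together with cycles, and there are no cycles. Hence, perfect matchings correspond bijectively to $s$-$t$-paths with the same values of $a$ and $b$. The proofs of Proposition 1(i) and (ii) apply to assignments without change. Therefore, Theorems 2 and 3 and Corollary 2(i) hold for the parametric assignment problem, apart from the statements on planarity and acyclicity.

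**Parametric minimum cost flow problem** Give all arcs unit capacity and require flow value one. Integral flows are then $s$-$t$-paths, so the lower bounds apply directly.

They also hold for fractional flows after halving $\varepsilon$. Indeed, each of our proofs provides parameter values $\lambda_1,\lambda_2,\dots$ whose sets of $(1+\varepsilon)$-approximate paths are pairwise disjoint. Fix a path decomposition of a flow. If the flow is $(1+\varepsilon/2)$-approximate for $\lambda_i$, then more than half of it is carried by paths that are $(1+\varepsilon)$-approximate for $\lambda_i$. This can happen for at most one $i$.

**Multi-parametric shortest path problem** Let arc lengths have the form $a_e+\sum_{i=1}^K\lambda_ib_{e,i}$ with $\lambda\in\mathbb R_{\ge0}^K$, as in Helfrich et al. (2022). Join $K$ copies of the instance of Theorem 1 in series, and let copy $i$ depend only on $\lambda_i$.

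For $y\in\{0,\dots,\lfloor N/2\rfloor\}^K$, put $\lambda_i:=y_i/(N-y_i)$. By (4), the shortest path length is $2N\sum_iy_i\le KN^2$. A path with $(z,V)\ne(y_i,0)$ in some copy $i$ is longer by at least $1/2$. If $\varepsilon<1/(2KN^2)$, every $(1+\varepsilon)$-approximation therefore contains at least $(N/2)^K$ paths. For each fixed $K$, this gives planar acyclic instances with $2^{\mathcal O(\sqrt{\log(1/\varepsilon)})}$ nodes and costs $\mathcal O(1/\varepsilon)$ that require $\Omega(\varepsilon^{-K/2})$ paths.
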